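# Disjoint Superlevel Sets: A Short Proof of Optimization Consistency for Kendall's Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-based transfer optimization relies on the principle that two tasks which order most pairs of points alike have nearby optima. The optimization consistency theorem of RA-TBO makes this precise. For Lipschitz tasks in dimension $d$ with growth orders $\alpha,\alpha_k$ and Kendall correlation $\tau_k$, it bounds the distance between the optima by a constant times $(1-\tau_k)^{1/(2d\max(\alpha,\alpha_k))}$. Its proof tunes two balls until they are ranked in opposite orders. We observe that disjoint superlevel sets are ranked in opposite orders automatically. This gives the theorem in a few lines and improves the exponent to $1/(d(\alpha+\alpha_k))$, which is optimal.

## 1. Introduction

Transfer Bayesian optimization uses data from source tasks to speed up the search for the optimum of an expensive target task. The RA-TBO framework (Anonymous, n.d.) weights each source by its Kendall correlation with the target. The central justification for this choice is Theorem 5.2 of that paper, *Optimization Consistency*: as the correlation tends to one, the source optimum approaches the target optimum at a polynomial rate. This theorem is our subject. The paper's other two theorems, which adapt standard concentration and GP-UCB arguments, are independent of it and are not treated here.

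The original proof places a ball around each optimum and estimates both functions on both balls. It does so once to prove convergence by contradiction. It then repeats the construction to obtain a rate, with an auxiliary parameter subject to three constraints.

These comparisons become unnecessary when the balls are replaced by superlevel sets. Our contributions are the following.

1. We prove one inequality from which both the convergence and the rate follow. Each function is estimated only relative to its own optimum, there is no parameter to tune, and no earlier result is invoked.

2. The resulting exponent is never worse than the original one, and is strictly better when $\alpha\ne\alpha_k$.

3. A separate example, not needed for the proof, shows that this exponent is optimal. It also shows that a volume condition used tacitly in the original proof cannot be dropped.

## 2. Related Work

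The closest work is Appendix D of RA-TBO, which contains the only earlier proof of the theorem that we know. We keep its idea of bounding $1-\tau_k$ from below by the measure of a product of discordant pairs. The simplification lies in the choice of the two factors.

In copula theory, Nelsen et al. (2001) showed that a copula $Q$ with Kendall coefficient $\tau$ satisfies a bound equivalent to
$$1-\tau\ge 4\,(u-Q(u,v))\,(v-Q(u,v)).$$
The median case goes back to Kruskal (1958). For continuous marginals, our counting step is a special case of this bound, and we prove it directly. In global optimization, enclosing a level set between two balls is a familiar device (see, e.g., Malherbe & Vayatis, 2016). Our proof combines these two observations.

Recent studies relate ranking to optimization in other ways. Lyu et al. (2026) prove generalization bounds for ranking near-optimal designs above the rest. Ma & Zhao (2026) characterize the surrogates that select nearly optimally from every candidate pool. Viola (2026) bounds decision regret on finite tables in terms of rank agreement. The quantity studied here is instead the distance between optimizers.

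## 3. Problem Formulation and Background

Let $\mathcal X\subset\mathbb R^d$ be a compact domain, meaning the closure of a nonempty bounded open set. Write $P(E)=\mathrm{Vol}(E\cap\mathcal X)/\mathrm{Vol}(\mathcal X)$ for the uniform distribution, $B(x,\rho)$ for an open Euclidean ball, and $V_d$ for the volume of the unit ball.

The target task $f:\mathcal X\to\mathbb R$ and the source task $f_k:\mathcal X\to\mathbb R$ have unique maximizers $x^*$ and $x_k^*$. The **positional error** is $r=\|x_k^*-x^*\|$.

**Kendall's correlation** is the population coefficient used in Appendix D of RA-TBO. For independent $u,v\sim P$,
$$
\tau_k=\mathbb E\,[s(u,v)],\qquad s(u,v)=\operatorname{sgn}\big(f(u)-f(v)\big)\,\operatorname{sgn}\big(f_k(u)-f_k(v)\big).
$$
A pair is *concordant* if $s=1$ and *discordant* if $s=-1$. Ties are allowed.

## 4. Theoretical Analysis

This section explains the idea and states the results. The appendices contain the formal assumptions and complete proofs.

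### 4.1. Motivation

A function ranks every point of a superlevel set above every point outside it. Suppose, then, that a superlevel set of $f$ is disjoint from a superlevel set of $f_k$. Each function prefers its own set, so every pair with one point in each set is discordant. It remains to make the sets disjoint and large. Growth gives the first property, and Lipschitz continuity gives the second.

### 4.2. Optimization Consistency

**Theorem 4.1** (Optimization Consistency). *Let $f$ and $f_k$ be Lipschitz, with growth of orders $\alpha,\alpha_k\ge1$ at their maximizers (Assumptions A.1 and A.2). Then $\|x_k^*-x^*\|\to0$ as $\tau_k\to1$. If $x^*$ is an interior point, or $\mathcal X$ is convex, or more generally Assumption A.3 holds, then for $\tau_k$ sufficiently close to $1$,*
$$
\|x_k^*-x^*\|\;\le\;C\,(1-\tau_k)^{\frac1{d(\alpha+\alpha_k)}}\;\le\;C\,(1-\tau_k)^{\frac1{2d\max(\alpha,\alpha_k)}}. \tag{1}
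$$

The last expression in (1) is the bound of RA-TBO in its explicit form, Equation (39) of that paper. For interior $x^*$, our constant depends on the same quantities as the original one. The proof is in Appendix A.

The original statement has no condition on the position of $x^*$. Its proof, however, assigns the full volume $V_d\rho^d$ to a ball around $x^*$ in its Equation (51), which presupposes that $x^*$ is interior. Theorem 4.1 covers that case, as well as boundary optima of boxes and other convex domains. The next result shows that the rate is false without any such condition.

### 4.3. Sharpness

**Proposition 4.2** (Limits of the Rate).

1. ***Optimal Exponent:*** *For all $d\ge1$ and $\alpha,\alpha_k\ge1$, the exponent $1/(d(\alpha+\alpha_k))$ in (1) cannot be increased, even when $\mathcal X$ is a ball.*

2. ***Role of the Domain:*** *On a planar domain with a cusp at $x^*$, Assumptions A.1 and A.2 imply no bound $r\le C(1-\tau_k)^\gamma$ with $\gamma>0$.*

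Both parts come from one construction, given in Appendix B.

## 5. Conclusion

Optimization consistency reduces to the fact that disjoint superlevel sets are discordant. This treats the two tasks separately, which both shortens the proof and gives the optimal dependence on their growth orders.

## References

Anonymous. RA-TBO: Rank-aware transfer Bayesian optimization. Manuscript under review at ICML, n.d.

Kruskal, W. H. Ordinal measures of association. *Journal of the American Statistical Association*, 53:814–861, 1958.

Lyu, S.-H., Tan, R.-X., Xue, K., He, Y.-X., Huang, Y., Zhang, Q., and Qian, C. On the learnability of offline model-based optimization: A ranking perspective. arXiv:2603.04000, 2026.

Ma, S. and Zhao, W. When may a model replace the experiment? Audits, licenses, and the price of trust in surrogate-driven design. arXiv:2608.01378, 2026.

Malherbe, C. and Vayatis, N. A ranking approach to global optimization. arXiv:1603.04381, 2016.

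Nelsen, R. B., Quesada-Molina, J. J., Rodríguez-Lallena, J. A., and Úbeda-Flores, M. Bounds on bivariate distribution functions with given margins and measures of association. *Communications in Statistics – Theory and Methods*, 30:1155–1162, 2001.

Viola, M. Ninety-six percent correct: What an evaluator's agreement with reality guarantees about decision regret. arXiv:2611.41627, 2026.

Zabinsky, Z. B. and Smith, R. L. Pure adaptive search in global optimization. *Mathematical Programming*, 53:323–338, 1992.

## A. Proof of Optimization Consistency

### A.1. Assumptions

The first two assumptions are Assumptions D.1 and D.2 of RA-TBO. In the limit $\tau_k\to1$ the tasks may vary, while the domain and the constants below stay fixed.

**Assumption A.1** (Lipschitz Continuity). The functions $f$ and $f_k$ have Lipschitz constants $L>0$ and $L_k>0$.

**Assumption A.2** (Growth and Separation). There are $\mu,\delta,\epsilon>0$ and $\alpha\ge1$ such that, for $x\in\mathcal X$,
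$$
f(x^*)-f(x)\ge\begin{cases}\mu\|x-x^*\|^\alpha&\text{if }\|x-x^*\|\le\delta,\\ \epsilon&\text{otherwise.}\end{cases}
$$
The same holds for $f_k$ at $x_k^*$, with constants $\mu_k,\delta_k,\epsilon_k,\alpha_k$.

**Assumption A.3** (Volume of Small Balls; used only for the rate). There are $\kappa,\rho_0>0$ such that $P(B(x,\rho))\ge\kappa\rho^d$ whenever $x\in\mathcal X$, $\|x-x^*\|\le\rho_0$ and $0\le\rho\le\rho_0$.

If $x^*$ is interior, this holds with $\kappa=V_d/\mathrm{Vol}(\mathcal X)$ and $\rho_0$ equal to half the distance from $x^*$ to the boundary. If $\mathcal X$ is convex with diameter $D$, it holds with $\kappa=D^{-d}$ and $\rho_0=D$, because shrinking $\mathcal X$ towards $x$ by the factor $\rho/D$ gives a subset of $\mathcal X$ within distance $\rho$ of $x$. This is a standard estimate (cf. Zabinsky & Smith, 1992).

### A.2. Proof of Theorem 4.1

We prove the theorem with
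$$
C=2\left(\frac{LL_k}{\mu\mu_k\,(2\kappa)^{2/d}}\right)^{\frac1{\alpha+\alpha_k}}.
$$

*Proof.* Put $h=\min\{\mu(r/2)^\alpha,\epsilon\}$ and $A=\{x\in\mathcal X: f(x)>f(x^*)-h\}$. Then
$$
\mathcal X\cap B(x^*,h/L)\;\subseteq\;A\;\subseteq\;B(x^*,r/2).
$$
The first inclusion follows from Assumption A.1. The second follows from Assumption A.2, which gives $f(x^*)-f(x)\ge h$ whenever $\|x-x^*\|\ge r/2$. Define $h_k$ and $A_k$ in the same way for $f_k$, so that the corresponding inclusions hold around $x_k^*$.

The two outer balls are disjoint, hence so are $A$ and $A_k$. If $u\in A$ and $v\in A_k$, then $f(u)>f(v)$ because $v\notin A$, and $f_k(v)>f_k(u)$ because $u\notin A_k$. Thus the nonnegative function $1-s$ equals $2$ on the disjoint sets $A\times A_k$ and $A_k\times A$. Taking expectations,
$$
1-\tau_k\;\ge\;4P(A)P(A_k)\;\ge\;4\,P\big(B(x^*,h/L)\big)\,P\big(B(x_k^*,h_k/L_k)\big). \tag{2}
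$$
Both conclusions now follow from (2).

**Convergence.** For each $\rho>0$ we have $\inf_{x\in\mathcal X}P(B(x,\rho))>0$. Indeed, finitely many balls of radius $\rho/2$ centered in $\mathcal X$ cover $\mathcal X$, each has positive mass, and every $B(x,\rho)$ contains one of them. So if $r$ is bounded away from zero, the right side of (2) is too. Hence $\tau_k\to1$ forces $r\to0$.

**Rate.** For $\tau_k$ close to $1$, the error $r$ is therefore so small that $h=\mu(r/2)^\alpha$, $h_k=\mu_k(r/2)^{\alpha_k}$, and Assumption A.3 applies to both balls in (2). This gives
$$
1-\tau_k\;\ge\;4\kappa^2\left(\frac{\mu\mu_k}{LL_k}\right)^{d}\left(\frac r2\right)^{d(\alpha+\alpha_k)},
$$
which rearranges to the first inequality in (1). The second holds whenever $\tau_k\ge0$, since $\alpha+\alpha_k\le2\max(\alpha,\alpha_k)$. $\square$

*Remark* A.4 (Other Sampling Distributions). Inequality (2) holds for every value of $\tau_k$. Its proof does not use uniformity, so it is valid when $\tau_k$ is computed under any Borel probability measure $P$ on $\mathcal X$.

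*Remark* A.5 (Smooth Peaks). The Lipschitz bounds were used only at the maximizers. If instead $f(x^*)-f(x)\le L\|x-x^*\|^2$, and likewise for $f_k$, the inner radii become $\sqrt{h/L}$ and $\sqrt{h_k/L_k}$, and the exponent doubles. Two quadratic peaks thus give the exponent $1/(2d)$, where the original bound gives $1/(4d)$.

## B. Proof of Sharpness

### B.1. Construction

Write $\beta=\alpha_k$. Since $r$ and $\tau_k$ are symmetric in the two tasks, we may assume $p=\beta/\alpha\ge1$. Let $\mathcal X$ have diameter at most $1$ and contain $0$ and a point $b$ with $\|b\|=r>0$. Define
$$
w(x)=\min\{\|x\|,\ \|x-b\|+r^\alpha\},\qquad W(x)=w(x)^p+r^\beta,
$$
$$
f(x)=-w(x),\qquad f_k(x)=-\min\{W(x),\ (p+1)\|x-b\|\}.
$$
The unique maximizers are $x^*=0$ and $x_k^*=b$, and both maxima equal zero.

**Lipschitz continuity.** The function $w$ is $1$-Lipschitz with values in $[0,1]$, so $W$ is $p$-Lipschitz. Assumption A.1 holds with $L=1$ and $L_k=p+1$.

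**Growth.** If $w(x)=\|x\|$, then $\|x\|\le w(x)^{1/\alpha}$. Otherwise both $\|x-b\|$ and $r$ are at most $w(x)^{1/\alpha}$. In either case,
$$
\|x\|\le2w(x)^{1/\alpha},\qquad \|x-b\|\le 2w(x)^{1/\alpha}+r\le3W(x)^{1/\beta}.
$$
Also $(p+1)\|x-b\|\ge\|x-b\|^\beta$. Hence Assumption A.2 holds with $\mu=2^{-\alpha}$, $\mu_k=3^{-\beta}$ and $\delta=\delta_k=\epsilon=\epsilon_k=1$. None of these constants depends on $r$.

**Correlation.** Let $S=\{f_k\ne-W\}$ and $T=\{w<3r^\alpha\}$, as subsets of $\mathcal X$. Since $W(b)=2r^\beta$, every $x\in S$ satisfies
$$(p+1)\|x-b\|<W(x)\le2r^\beta+p\|x-b\|.$$
Together with the definition of $w$ and $r^\beta\le r^\alpha$, this gives
$$
S\subseteq B(b,2r^\beta),\qquad S\subseteq T\subseteq B(0,3r^\alpha)\cup B(b,2r^\alpha). \tag{3}
$$

Each level set of $w$ lies in a union of two spheres, so $w(u)\ne w(v)$ almost surely. Such a pair is concordant if neither point is in $S$, because $W$ is a strictly increasing function of $w$. It is also concordant if $u\in S$ and $v\notin T$, because then $w(u)<w(v)$ and
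$$f_k(u)\ge-W(u)>-W(v)=f_k(v).$$
Thus $s=1$ almost everywhere outside $(S\times T)\cup(T\times S)$, and
$$
1-\tau_k\le4P(S)P(T). \tag{4}
$$

### B.2. Proof of Proposition 4.2

*Proof.* For part 1, let $\mathcal X$ be the closed ball of radius $1/2$ around $0$. Then $P(B(x,\rho))\le(2\rho)^d$, so (3) and (4) give
$$
1-\tau_k\le8\cdot24^d\,r^{d(\alpha+\beta)}.
$$
As $r\to0$ we have $\tau_k\to1$, and $r/(1-\tau_k)^\gamma\to\infty$ for every $\gamma>1/(d(\alpha+\beta))$.

For part 2, take $\alpha=\beta=1$, $b=(r,0)$ and
$$
\mathcal X=\{0\}\cup\{(x_1,x_2): 0<x_1\le\tfrac12,\ 0\le x_2\le e^{-1/x_1}\}.
$$
By (3), $S\subseteq T\subseteq\mathcal X\cap B(0,3r)$, and this set has area at most $3r\,e^{-1/(3r)}$. By (4), $1-\tau_k=O(e^{-2/(3r)})$. Hence $r/(1-\tau_k)^\gamma\to\infty$ as $r\to0$, for every $\gamma>0$. $\square$
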